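# A short proof of the convergence rate of a self-adaptive algorithm for the multiple-sets split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, Feng and Shi obtained sublinear and linear convergence rates for a self-adaptive algorithm for the multiple-sets split equality problem (MSSEP) in Hilbert spaces. They assumed that the problem is consistent and that both the problem and its family of constraint sets are bounded Hölder regular. We give a short, self-contained proof of their theorem under the same assumptions. The two correction terms of the algorithm are handled by a single inequality, and both rates are read off from one integral. The estimates hold from the first iteration and for a wider range of relaxation parameters. As in the original proof, the algorithm is the iteration in the product space. An example shows that the component-wise formulas printed with it define a different iteration, which can diverge.

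**Keywords:** Convergence rate; Bounded Hölder regularity; Multiple-sets split equality problem; Fejér monotonicity

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Given nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, the split equality problem (SEP) of Moudafi [1] is to

$$\text{find } x\in C \text{ and } y\in Q \quad\text{with } Ax=By. \tag{1.1}$$

Weakly convergent algorithms for (1.1) were given in [1, 2], and a strongly convergent one in [3]. Linear convergence of a gradient projection method under bounded linear regularity was proved in [4].

The multiple-sets split equality problem (MSSEP) replaces $C$ and $Q$ by finite intersections of closed convex sets. After padding the shorter family with copies of the whole space, it asks to

$$\text{find } x\in\bigcap_{i=1}^t C_i \text{ and } y\in\bigcap_{i=1}^t Q_i\quad\text{with } Ax=By. \tag{1.2}$$

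Put $H=H_1\times H_2$, $S_i=C_i\times Q_i$, $S=\bigcap_{i=1}^t S_i$ and $G(x,y)=Ax-By$. Then (1.2) reads

$$\text{find } w\in S\quad\text{with } Gw=0. \tag{1.3}$$

Tian, Shi and Chen [5] proposed the following iteration, whose step sizes do not involve $\|G\|$:

$$w_{k+1}=w_k-\rho_{1,k}\frac{\sum_i\alpha_i\|w_k-P_{S_i}w_k\|^2}{\|\sum_i\alpha_i(w_k-P_{S_i}w_k)\|^2}\sum_i\alpha_i(w_k-P_{S_i}w_k)-\rho_{2,k}\frac{\|Gw_k\|^2}{\|G^*Gw_k\|^2}G^*Gw_k. \tag{1.4}$$

They proved weak convergence. Sun, Feng and Shi [6, Theorem 3.1] then obtained sublinear and linear rates for consistent problems, assuming bounded Hölder regularity of the MSSEP and of the family $\{S_i\}$.

The proof in [6], the only one we know, follows the scheme of Borwein, Li and Tam [7]: Fejér monotonicity and an error bound lead to a recurrence for the distance to the solution set. It treats the two corrections in (1.4) separately and passes to tails of the sequence to control the step sizes. It then shows that the distance is eventually below 1, and splits into cases according to which residual is larger. Finally it quotes [7, Proposition 3.2], which in turn rests on a recurrence lemma from [8] and on two results about Fejér monotone sequences.

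We keep the scheme but need none of these intermediate steps or quoted results. Three observations replace them.

- Both corrections satisfy the same two-sided inequality (3.2). This one inequality deals with vanishing denominators, bounds the step sizes from below, and gives the descent estimate at every iteration.
- Every residual is bounded by a power of the decrease of the squared distance. This decrease is bounded, so the two regularity hypotheses compose without cases or threshold indices.
- One integral gives both rates.

The individual tools are known. The corrections are steps of the type introduced by Polyak [9], the first being Pierra's extrapolated parallel projection [10]. Descent estimates for such extrapolated steps, with linear rates under linear regularity, appear in [11, Corollary 3.4]. Residuals are compared with the decrease of the squared distance in the proof of [7, Theorem 3.3], which concerns a fixed family of averaged operators. The integral comparison is used for general error bounds in finite dimensions by Liu and Lourenço [12, Theorem 4.7], who take the descent estimate as a hypothesis. The final Cauchy estimate is standard [13, Theorem 2.16]. Our contribution is to reduce the theorem of [6] to a few lines of these computations, all carried out below.

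Section 2 contains the definitions and the algorithm. Section 3 states and proves the theorem. Section 4 shows by example that our upper bound on the relaxation parameters cannot be raised to 2, and that the theorem fails for the component-wise formulas printed in [6].

## 2 Preliminaries

For a nonempty closed convex set $D\subseteq H$, let $P_D$ be the metric projection onto $D$, and let $d_D(w)=\|w-P_Dw\|$. As in [6], we assume throughout that the closed convex solution set

$$\Gamma=S\cap\ker G$$

is nonempty. We use two textbook inequalities.

**Lemma 2.1**

(i) *If $w\in H$ and $z\in D$, then $\langle w-P_Dw,\,w-z\rangle\ge\|w-P_Dw\|^2$.*

(ii) *For finitely many $c_i\ge0$ and $u_i\in H$, we have $\|\sum_i c_iu_i\|^2\le(\sum_i c_i)\sum_i c_i\|u_i\|^2$.*

*Proof* (i) On $[0,1]$, the function $s\mapsto\|w-P_Dw-s(z-P_Dw)\|^2$ is smallest at $s=0$. Its derivative there is therefore nonnegative, that is, $\langle w-P_Dw,P_Dw-z\rangle\ge0$. Add $\|w-P_Dw\|^2$ to both sides.

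(ii) Apply the triangle inequality and then the Cauchy–Schwarz inequality. □

**Definition 2.2** ([7]) The family $\{S_i\}_{i=1}^t$ has a *bounded Hölder regular intersection* if every bounded set $K\subseteq H$ admits $p\in(0,1]$ and $\mu>0$ with

$$d_S(w)\le\mu\Bigl(\max_i d_{S_i}(w)\Bigr)^p,\qquad w\in K. \tag{2.1}$$

**Definition 2.3** ([6]) The MSSEP has the *bounded Hölder regularity property* if every bounded set $K\subseteq H$ admits $q\in(0,1]$ and $\nu>0$ with

$$d_\Gamma(w)\le\nu\bigl(\max\{d_S(w),\|Gw\|\}\bigr)^q,\qquad w\in K. \tag{2.2}$$

In either definition, an exponent that works for every $K$ is called *uniform*.

To put the two corrections of (1.4) in the same form, fix weights $\alpha_1,\dots,\alpha_t>0$ and define

$$\begin{aligned}
f_1(w)&=\sum_i\alpha_i\|w-P_{S_i}w\|^2, &\qquad g_1(w)&=\sum_i\alpha_i(w-P_{S_i}w),\\
f_2(w)&=\|Gw\|^2, & g_2(w)&=G^*Gw.
\end{aligned}$$

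**Algorithm 2.4** (iteration (1.4)) Starting from any $w_0\in H$, let

$$w_{k+1}=w_k-\sum_{j=1}^2\rho_{j,k}\frac{f_j(w_k)}{\|g_j(w_k)\|^2}\,g_j(w_k),$$

where a term with $g_j(w_k)=0$ is omitted. The relaxation parameters satisfy, for some $\varepsilon>0$ and all $k$,

$$\rho_{1,k}\ge\varepsilon,\qquad\rho_{2,k}\ge\varepsilon,\qquad\rho_{1,k}+\rho_{2,k}\le2-\varepsilon. \tag{2.3}$$

The condition in [6] is $0<\underline\rho_j\le\rho_{j,k}\le\overline\rho_j<1$. It implies (2.3) with $\varepsilon=\min\{\underline\rho_1,\underline\rho_2,2-\overline\rho_1-\overline\rho_2\}$.

## 3 Main results

**Theorem 3.1** *Suppose that $\Gamma\neq\emptyset$, that the MSSEP (1.3) has the bounded Hölder regularity property, and that $\{S_i\}_{i=1}^t$ has a bounded Hölder regular intersection. Then the sequence $\{w_k\}$ of Algorithm 2.4 converges in norm to some $w^*\in\Gamma$, and $\|w_k-w^*\|=O(k^{-\iota})$ for some $\iota>0$.*

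*More precisely, let $p$ and $q$ be exponents for which (2.1) and (2.2) hold on the bounded set $K=\{w_k:k\ge0\}$, for instance uniform exponents if these exist. Put $\theta=1/(pq)$. Then there is $\delta>0$ such that, for all $k\ge1$,*

$$\|w_k-w^*\|\le\begin{cases}2\bigl((\theta-1)\delta k\bigr)^{-\frac1{2(\theta-1)}},&\theta>1,\\[2pt] 2\,d_\Gamma(w_0)\,e^{-\delta k/2},&\theta=1.\end{cases} \tag{3.1}$$

*Proof* **Descent.** Fix $k$ and $z\in\Gamma$. Write $f_j,g_j,\rho_j$ for $f_j(w_k),g_j(w_k),\rho_{j,k}$, and put $L=\max\{\sum_i\alpha_i,\|G\|^2\}$. Then

$$\frac{\|g_j\|^2}{L}\le f_j\le\langle g_j,w_k-z\rangle,\qquad j=1,2. \tag{3.2}$$

For $j=1$ this is Lemma 2.1. For $j=2$ it follows from $\|G^*\|=\|G\|$ and $Gz=0$.

By (3.2), $g_j=0$ forces $f_j=0$, and in all cases $f_j=\lambda_j\|g_j\|^2$ for some $\lambda_j\ge1/L$. Thus $w_{k+1}=w_k-\sum_j\rho_j\lambda_jg_j$. Expanding the square and using (3.2), Lemma 2.1(ii) and (2.3), we get

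$$\begin{aligned}
\|w_k-z\|^2-\|w_{k+1}-z\|^2
&\ge2\sum_j\rho_j\lambda_jf_j-(\rho_1+\rho_2)\sum_j\rho_j\lambda_j^2\|g_j\|^2\\
&=(2-\rho_1-\rho_2)\sum_j\rho_j\lambda_jf_j\;\ge\;\frac{\varepsilon^2}{L}(f_1+f_2).
\end{aligned} \tag{3.3}$$

So $\|w_k-z\|$ is nonincreasing for every $z\in\Gamma$. Hence $K$ is bounded and $d_k:=d_\Gamma(w_k)$ is nonincreasing.

**Error bound.** Put $\Delta_k=d_k^2-d_{k+1}^2\in[0,d_0^2]$, and let $\lesssim$ denote inequality up to a positive factor independent of $k$. Taking $z=P_\Gamma w_k$ in (3.3) gives $f_1(w_k)+f_2(w_k)\lesssim\Delta_k$. By (2.1) and the boundedness of $\Delta_k$, it follows that

$$d_S^2(w_k)\lesssim\Delta_k^{\,p}\qquad\text{and}\qquad\|Gw_k\|^2\lesssim\Delta_k\lesssim\Delta_k^{\,p}.$$

Now (2.2) gives $d_k^2\lesssim\Delta_k^{\,pq}$. That is, $\Delta_k\ge\delta d_k^{2\theta}$ for some $\delta>0$ and all $k$.

**Rate.** Let $k\ge1$. If $d_k>0$, then, since $s^{-\theta}$ is decreasing,

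$$\delta k\le\sum_{n=0}^{k-1}\frac{d_n^2-d_{n+1}^2}{d_n^{2\theta}}\le\int_{d_k^2}^{d_0^2}\frac{ds}{s^\theta}.$$

The integral is at most $d_k^{-2(\theta-1)}/(\theta-1)$ if $\theta>1$, and equals $2\ln(d_0/d_k)$ if $\theta=1$. So $2d_k$ is at most the right-hand side of (3.1), which is also true if $d_k=0$. In particular, $d_k\to0$.

For $n\ge k$, (3.3) gives $\|w_n-P_\Gamma w_k\|\le d_k$, and so $\|w_n-w_k\|\le2d_k$. Hence $\{w_k\}$ is a Cauchy sequence, and its limit $w^*$ lies in the closed set $\Gamma$. Letting $n\to\infty$ yields $\|w_k-w^*\|\le2d_k$, which proves (3.1). Either bound in (3.1) is $O(k^{-\iota})$ for some $\iota>0$. □

In the notation of [6, Theorem 3.1], we have obtained

$$F=1,\qquad M_1=2\bigl((\theta-1)\delta\bigr)^{-\frac{1}{2(\theta-1)}},\qquad M_2=2d_\Gamma(w_0),\qquad r=e^{-\delta/2}.$$

When $t=1$, (2.1) holds with $p=\mu=1$, and the first correction is $\rho_{1,k}(P_Sw_k-w_k)$. This gives the result for the SEP [6, Corollary 3.2].

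**Corollary 3.2** *Suppose that the SEP (1.1) is consistent and has the bounded Hölder regularity property. Let*

$$w_{k+1}=w_k+\rho_{1,k}(P_Sw_k-w_k)-\rho_{2,k}\frac{\|Gw_k\|^2}{\|G^*Gw_k\|^2}G^*Gw_k,$$

*where $S=C\times Q$, the parameters satisfy (2.3), and the last term is omitted if $G^*Gw_k=0$. Then $\{w_k\}$ converges to a solution at rate $O(k^{-\iota})$ for some $\iota>0$. If the regularity property holds with uniform exponent $q$, then (3.1) holds with $\theta=1/q$.*

## 4 Numerical examples

In both examples the iterates are computed exactly. Take $H_1=H_2=\mathbb R$, $H_3=\mathbb R^2$, $t=1$, $C=Q=\{0\}$ and

$$Ax=(x,0),\qquad By=(0,-y).$$

Then $G$ is the identity of $\mathbb R^2$ and $\Gamma=S=\{0\}$. Both regularity hypotheses hold with uniform exponent 1. We use constant parameters $\rho_1,\rho_2$ and start from $w_0=(1,1)$.

**Example 4.1** Algorithm 2.4 gives $w_k=(1-\rho_1-\rho_2)^kw_0$. This converges linearly when $0<\rho_1+\rho_2<2$ and oscillates when $\rho_1+\rho_2=2$. So the bound $2-\varepsilon$ in (2.3) cannot be replaced by 2.

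**Example 4.2** In [6, Algorithm 2.10], iteration (1.4) is followed by formulas described as its component-wise form. For $t=1$, with $e_k=Ax_k-By_k$, they read

$$\begin{cases}
x_{k+1}=x_k+\rho_1(P_Cx_k-x_k)-\rho_2\dfrac{\|e_k\|^2}{\|A^*e_k\|^2}A^*e_k,\\[8pt]
y_{k+1}=y_k+\rho_1(P_Qy_k-y_k)+\rho_2\dfrac{\|e_k\|^2}{\|B^*e_k\|^2}B^*e_k.
\end{cases}$$

These are not the components of (1.4), in which both denominators would be $\|A^*e_k\|^2+\|B^*e_k\|^2$. In the present example $e_k=(x_k,y_k)$, $A^*e_k=x_k$ and $B^*e_k=-y_k$. If $x_k=y_k\ne0$, both coordinates are therefore multiplied by $1-\rho_1-2\rho_2$. The values $\rho_1=\rho_2=3/4$ are admissible in [6] and give $x_k=y_k=(-5/4)^k$, which diverges.

The theorem of [6] must therefore be read as a statement about (1.4). This is the iteration analysed in its proof there and in Theorem 3.1 above.
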